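\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{problem*}{Problem}

\numberwithin{equation}{section}

\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\def\SO{{\mathbb S}_\Omega}
\def\cC{{\mathcal C}}
\def\cK{{\mathcal K}}

\title{Characterizing the stability regions that admit\\ dissipative Hamiltonian matrix pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine the regions $\Omega$ of the complex plane for which the dissipative Hamiltonian (DH) characterization of stable matrix pairs, due to Gillis, Mehrmann and Sharma, has an analogue. We ask that the regular pairs of index at most one with finite eigenvalues in $\Omega$ be exactly the pairs $(TQ,LQ)$ with $Q$ invertible and $(T,L)$ in a convex set. Earlier characterizations of this kind concern certain convex regions. We give a necessary and sufficient condition for every open set whose complement is unbounded and not contained in a line. A connected region qualifies if and only if it is unbounded and its closed paths satisfy an angle condition, which is strictly weaker than convexity. When the condition fails, no convex set of complex pairs works, in any dimension. We also classify the disconnected regions and treat real pairs. For all regions that qualify, the nearest admissible matrix pair problem has a reformulation with a closed convex feasible set.
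\end{abstract}

\section{Introduction}

We consider linear time-invariant differential-algebraic equations
\begin{equation}\label{eq:dae}
E\dot x=Ax+f,\qquad E,A\in\F^{n,n},\quad \F\in\{\R,\C\}.
\end{equation}
The pair $(E,A)$ is \emph{regular} if the polynomial $\det(zE-A)$ is not identically zero, and the roots of this polynomial are then its \emph{finite eigenvalues}. A regular pair has \emph{index at most one} if there are no vectors $x\neq0$ and $y$ with $Ex=0$ and $Ax=Ey$. By the Weierstra\ss\ canonical form \cite{Gan}, this is equivalent to
\begin{equation}\label{eq:wei}
E=X\diag(I_r,0)Y,\qquad A=X\diag(Z,I_{n-r})Y
\end{equation}
with invertible $X,Y\in\C^{n,n}$. The eigenvalues of $Z$ are the finite eigenvalues of the pair. Requirements on the decay and the damping of the solutions of \eqref{eq:dae} are expressed by confining these eigenvalues to a region.

\begin{definition}
Let $\Omega\subset\C$ be open. A pair is \emph{$\Omega$-admissible} if it is regular, has index at most one, and all its finite eigenvalues lie in $\Omega$. We write $\SO(\F)$ for the set of $\Omega$-admissible pairs of size $n$ over $\F$, and $\SO^0(\F)$ for the subset in which $E$ is invertible.
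\end{definition}

For the open left half plane, Gillis, Mehrmann and Sharma \cite[Theorem 4]{GMS}, building on the Lyapunov inequality of \cite{Mas}, proved that a real pair is admissible if and only if it is a \emph{dissipative Hamiltonian (DH) pair} with positive definite dissipation, that is,
\begin{equation}\label{eq:gms}
A=(J-R)Q,\qquad J^T=-J,\quad R\succ0,\quad Q\text{ invertible},\quad Q^TE\succeq0 .
\end{equation}
With $T=EQ^{-1}$ and $L=J-R$, this says that $(E,A)=(TQ,LQ)$, where $(T,L)$ ranges over a convex cone. Their reformulation of the nearest stable matrix pair problem rests on this convexity, and we give the property a name.

\begin{definition}
A \emph{convex model} of a set $\mathbb S$ of pairs over $\F$ is a convex set $\cC\subset\F^{n,n}\times\F^{n,n}$ such that
\[
\mathbb S=\{(TQ,LQ)~:~(T,L)\in\cC,\ Q\in\F^{n,n}\text{ invertible}\}.
\]
\end{definition}

\begin{problem*}
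Find the regions $\Omega$ for which $\SO(\F)$ has a convex model, and construct a model for each of them.
\end{problem*}

The known DH characterizations concern LMI regions \cite{CG}, which are convex. Choudhary, Gillis and Sharma \cite{CGS} treated matrices, that is, $E=I_n$. The closest earlier work is that of Aggarwal, Gillis and Sharma \cite{AGS} on real pairs. For an LMI region in the left half plane, they obtain an equivalence if the region contains an open sector, or if $E$ is invertible. For the other LMI regions with singular $E$, and for regions that meet the right half plane, they give sufficient conditions. Among nonconvex regions, matrix inequalities that are linear in the data are known for the sectors that arise with fractional derivatives \cite{FMS,ZC}; see also \cite{BJ} on products of accretive matrices. The method of Noferini and Nyman \cite{NN} applies to general closed regions, but it optimizes over unitary groups and does not control the index. We know of no earlier necessary condition for a convex model to exist.

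Throughout the paper, we assume that
\begin{equation}\label{eq:standing}
\begin{gathered}
\Omega\text{ is open and nonempty, and}\\
\Omega^c:=\C\setminus\Omega\text{ is unbounded and not contained in a line.}
\end{gathered}
\end{equation}
This holds, for example, whenever $\Omega$ omits a sector. For a piecewise smooth path $\gamma$ in $\Omega$ and a point $w\in\Omega^c$, let
\[
\angle_w\gamma:=\im\int_\gamma\frac{d\zeta}{\zeta-w}
\]
be the signed angle under which $\gamma$ is seen from $w$. A connected $\Omega$ is convex if and only if $\angle_w\gamma<\pi$ for all $\gamma$ and $w$. The property that decides our problem asks for this bound only on average along closed paths.

\begin{definition}\label{def:angle}
A connected set $\Omega$ satisfies the \emph{angle condition} if, for every closed path in $\Omega$, every subdivision of it into consecutive paths $\gamma_1,\dots,\gamma_k$ with $k\ge1$, and all $w_1,\dots,w_k\in\Omega^c$,
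\begin{equation}\label{eq:angle}
\sum_{j=1}^k\angle_{w_j}\gamma_j\le k\pi .
\end{equation}
A set $\Omega$ is \emph{split} if it has exactly two components, and every point of $\Omega^c$ lies on a line that has these components strictly on opposite sides.
\end{definition}

Our main result, Theorem~\ref{thm:main}, states that $\SO(\C)$ has a convex model if and only if $\Omega$ is split, or is connected, unbounded and satisfies the angle condition. The answer does not depend on $n$, and nothing but convexity is assumed of the model. Theorem~\ref{thm:real} is the real counterpart. Its necessity part concerns models that are invariant under orthogonal transformations, as those of \cite{GMS,AGS} are. These results contain \eqref{eq:gms}, settle the case of singular $E$ for all LMI regions, and cover regions with both convex and reentrant corners.

Several of our tools are classical. Locating the eigenvalues of a pair by quotients of quadratic forms goes back to Wielandt; see \cite{Wil}. Scaling a Jordan form to shrink the numerical range is used in Hildebrandt's theorem \cite{Hil}. The passage from inequalities along cycles to a potential is Rockafellar's argument \cite{Roc}. A phase spread of less than $\pi$ as the criterion for a common multiplier appears, for families of polynomials, in \cite{And}.

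The remaining sections proceed as follows. Section~\ref{sec:dh} defines DH pairs relative to a cone in $\C^2$ and characterizes admissibility by them. Section~\ref{sec:regions} classifies the regions. Section~\ref{sec:reform} reformulates the nearness problem, and Section~\ref{sec:ex} works out three families of regions.

We write $\He(X)=(X+X^H)/2$ and $\Arg$ for the principal argument. A subset of $\C$ or $\C^2$ is \emph{symmetric} if it is invariant under complex conjugation. The \emph{oscillation} of a real function is its supremum minus its infimum.

\section{Dissipative Hamiltonian matrix pairs for a region}\label{sec:dh}

By a \emph{cone} we mean a subset of $\C^2$ that is closed under addition and under multiplication by positive numbers. To a cone $\cK$ we attach the set
\[
\cC_\F(\cK):=\{(T,L)\in\F^{n,n}\times\F^{n,n}~:~(x^HTx,\,x^HLx)\in\cK\text{ for all }x\in\C^n\setminus\{0\}\}.
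\]
It is convex, and it is invariant under $(T,L)\mapsto(UTU^H,ULU^H)$ for invertible $U\in\F^{n,n}$.

\begin{definition}
A cone $\cK$ is a \emph{DH cone for $\Omega$} if it has the following properties.
\begin{enumerate}
\item[(K1)] $(0,0)\notin\cK$, and $\ell/\tau\in\Omega$ whenever $(\tau,\ell)\in\cK$ and $\tau\ne0$.
\item[(K2)] There is a number $c\neq0$ with $\re(c\tau)\ge0$ for all $(\tau,\ell)\in\cK$.
\item[(K3)] There is a holomorphic $g:\Omega\to\C$ with $(g(z),zg(z))\in\cK$ for all $z\in\Omega$.
\end{enumerate}
The cone is \emph{full} if it contains a vector $(0,d)$. A pair $(E,A)$ over $\F$ is a \emph{$\cK$-DH pair} if $(E,A)=(TQ,LQ)$ with $(T,L)\in\cC_\F(\cK)$ and an invertible $Q\in\F^{n,n}$.
\end{definition}

\begin{example}\label{ex:hurwitz}
For the open left half plane, $\cK=\{(\tau,\ell):\tau\in[0,\infty),\ \re\ell<0\}$ is a full symmetric DH cone, with $c=1$ and $g=1$. Here $(T,L)\in\cC_\F(\cK)$ means that $T=T^H\succeq0$ and $\He(L)\prec0$. Hence the real $\cK$-DH pairs are precisely the pairs \eqref{eq:gms}.
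\end{example}

The first two properties control the eigenvalues and the index.

\begin{lemma}\label{lem:loc}
Let the cone $\cK$ satisfy {\rm(K1)} and {\rm(K2)}, and let $(T,L)\in\cC_\F(\cK)$. Then $(T,L)$ is $\Omega$-admissible. If $\cK$ contains no vector $(0,d)$, then $T$ is invertible.
\end{lemma}

\begin{proof}
Suppose that $(L-wT)x=0$ with $x\ne0$. Then $\cK$ contains a vector $(\tau,w\tau)$, and (K1) gives $w\in\Omega$. Since $\Omega^c$ is nonempty, the pair is regular, and its finite eigenvalues lie in $\Omega$.

By (K2), $\He(cT)\succeq0$. If $Tx=0$, then $x^H\He(cT)x=0$, so $\He(cT)x=0$ and therefore $T^Hx=0$. If in addition $Lx=Ty$, then $x^HLx=x^HTy=0$. Thus $(x^HTx,x^HLx)=(0,0)$, which forces $x=0$. So the index is at most one. Finally, a nonzero $x$ with $Tx=0$ produces the vector $(0,x^HLx)\in\cK$.
\end{proof}

In the other direction, we write every admissible pair as a positive superposition of scalar pairs.

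\begin{lemma}\label{lem:int}
Let $(E,A)$ be $\Omega$-admissible, let $g$ be holomorphic and without zeros on $\Omega$, and let $d\ne0$. Then there are an invertible $V\in\C^{n,n}$, a measure $\mu$ with positive semidefinite values and compact support in $\Omega$, and a matrix $P\succeq0$, such that $\mu(\Omega)+P\succ0$ and
\begin{equation}\label{eq:int}
EV=\int g(\zeta)\,d\mu(\zeta),\qquad AV=\int \zeta g(\zeta)\,d\mu(\zeta)+d\,P .
\end{equation}
If $E$ is invertible, then $P=0$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ so that the closed discs of radius $2\varepsilon$ about the finite eigenvalues lie in $\Omega$. In \eqref{eq:wei} we may take $Z$ block diagonal with blocks $\lambda I+\varepsilon N$, where $N$ is a nilpotent Jordan block. For such a block, put $G_t=(I-e^{-it}N/2)^{-1}$ and
\[
\Pi(t):=G_t+G_t^H-I=G_t^H\big(I-\tfrac14N^HN\big)G_t\succ0 .
\]
Comparing power series shows that, for every holomorphic $\varphi$ on $\Omega$,
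\[
\varphi(\lambda I+\varepsilon N)=\frac1{2\pi}\int_0^{2\pi}\varphi(\lambda+2\varepsilon e^{it})\,\Pi(t)\,dt .
\]
Collecting the blocks, we obtain a positive semidefinite measure $\mu_0$ on finitely many circles in $\Omega$ with $\varphi(Z)=\int\varphi\,d\mu_0$. In particular, $\mu_0(\Omega)=I_r$. Now set
\[
V=Y^{-1}\diag(g(Z),dI)X^H,\quad \mu=X\diag(\mu_0,0)X^H,\quad P=X\diag(0,I)X^H .
\]
Then $V$ is invertible, \eqref{eq:int} holds, and $\mu(\Omega)+P=XX^H\succ0$.
\end{proof}

Together, the two lemmas extend \eqref{eq:gms} to every DH cone.

\begin{theorem}\label{thm:dh}
Let $\cK$ be a DH cone for $\Omega$, assumed symmetric if $\F=\R$. If $\cK$ is full, then the following statements on a pair $(E,A)$ over $\F$ are equivalent.
\begin{enumerate}
\item $(E,A)$ is a $\cK$-DH pair.
\item There is a matrix $V\in\F^{n,n}$ with $(EV,AV)\in\cC_\F(\cK)$.
\item $(E,A)$ is regular, of index at most one, and has all its finite eigenvalues in $\Omega$.
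\end{enumerate}
If $\cK$ is not full, then the equivalence holds with the invertibility of $E$ added to the third statement.
\end{theorem}

\begin{proof}
$1)\Rightarrow3)$ follows from Lemma~\ref{lem:loc}, because a common invertible right factor changes neither the eigenvalues nor the index.

$2)\Rightarrow1)$ By Lemma~\ref{lem:loc}, $(EV,AV)$ is regular. Hence $V$ is invertible, and we take $Q=V^{-1}$.

$3)\Rightarrow2)$ The function $g$ in (K3) has no zeros by (K1). Apply Lemma~\ref{lem:int} with this $g$, and with $(0,d)\in\cK$ if $E$ is singular. For $x\neq0$,
\[
(x^HEVx,\,x^HAVx)=\int\big(g(\zeta),\zeta g(\zeta)\big)\,d(x^H\mu x)(\zeta)+(x^HPx)\,(0,d).
\]
The barycenter of a probability measure on a compact subset of $\C^2$ lies in the convex hull of that subset. So each of the two terms belongs to $\cK$ if its weight is positive, and vanishes otherwise. At least one weight is positive, and hence $(EV,AV)\in\cC_\C(\cK)$.

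If $\F=\R$, then the symmetry of $\cK$ gives $(E\overline V,A\overline V)\in\cC_\C(\cK)$. By convexity, $V$ can be replaced by its entrywise real part.
\end{proof}

\section{Regions that admit a convex model}\label{sec:regions}

In this section, we first construct DH cones for the regions of Definition~\ref{def:angle}. We then show that no other region has a convex model.

\begin{lemma}\label{lem:mult}
Let $\Omega$ be connected and satisfy the angle condition. Then there are a holomorphic function $g$ on $\Omega$ and numbers $c_w$, $w\in\Omega^c\cup\{\infty\}$, such that
\begin{equation}\label{eq:mult}
\re\big(c_w(z-w)g(z)\big)>0,\qquad \re\big(c_\infty g(z)\big)>0\qquad(z\in\Omega,\ w\in\Omega^c).
\end{equation}
If $\Omega$ is symmetric, then one can achieve $g(\bar z)=\overline{g(z)}$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:angle} with $k=1$ to a closed path and to its reverse. It follows that all winding numbers about points of $\Omega^c$ vanish, so $\Omega$ is simply connected. For $w\in\Omega^c$, let $\theta_w$ be a harmonic branch of $\arg(z-w)$ on $\Omega$, and put $\theta_\infty=0$. Since $\Omega^c$ is unbounded and $\angle_w\gamma\to0$ as $w\to\infty$, the inequality
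\[
\sum_{j=1}^k\big(\theta_{w_j}(z_{j+1})-\theta_{w_j}(z_j)\big)\le k\pi\qquad(z_{k+1}=z_1)
\]
holds for all $z_j\in\Omega$ and all $w_j\in\Omega^c\cup\{\infty\}$. In the rest of the proof, $w$ ranges over $\Omega^c\cup\{\infty\}$.

\emph{A common phase.} Put $\delta(z,z')=\sup_w(\theta_w(z')-\theta_w(z))-\pi$. Then $\delta\ge-\pi$, and the sum of $\delta$ along any cycle is at most zero. In particular, $\delta$ is finite. Fix $z_*\in\Omega$ and define
\[
\phi(z)=\sup\Big\{\sum_{j=1}^{m-1}\delta(z_j,z_{j+1})~:~m\ge2,\ z_j\in\Omega,\ z_1=z,\ z_m=z_*\Big\}.
\]
Closing the chain shows that $\phi(z)\le-\delta(z_*,z)$. Prolonging a chain shows that $\phi(z)\ge\delta(z,z')+\phi(z')$. The latter says that $\theta_w+\phi$ has oscillation at most $\pi$ for every $w$. So there are real constants $\psi_w$ such that the harmonic functions $h_w:=\psi_w-\theta_w$ satisfy $|h_w-\phi|\le\pi/2$.

\emph{A harmonic phase.} Any two of the $h_w$ differ by at most $\pi$, and $h_\infty$ is constant. Hence the family is uniformly bounded, and thus locally equicontinuous. The function $s=\sup_wh_w-\pi/2$ is therefore continuous, and $|s-h_w|\le\pi/2$ for every $w$. Exhaust $\Omega$ by relatively compact Jordan domains, and solve the Dirichlet problem with boundary values $s$ on each of them. By the maximum principle, the solutions differ from every $h_w$ by at most $\pi/2$. A subsequence converges locally uniformly to a harmonic function $h$ on $\Omega$, and each $\theta_w+h$ has oscillation at most $\pi$.

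If $\Omega$ is symmetric, then $\theta_{\bar w}(\bar z)+\theta_w(z)$ is constant in $z$, so $-h(\bar z)$ has the same property as $h$. In this case we replace $h$ by $(h(z)-h(\bar z))/2$, which preserves the property.

\emph{Strict inequalities.} A nonconstant harmonic function attains neither its supremum nor its infimum. Hence, whether or not $\theta_w+h$ is constant, there is a real $\psi'_w$ with $|\theta_w+h-\psi'_w|<\pi/2$ on $\Omega$. Let $g$ be a zero-free holomorphic function with argument $h$, and put $c_w=e^{-i\psi'_w}$. This gives \eqref{eq:mult}. In the symmetric case, $g(z)$ and $\overline{g(\bar z)}$ have the same argument and agree at a real point of $\Omega$, so they coincide.
\end{proof}

\begin{lemma}\label{lem:cones}
\leavevmode
\begin{enumerate}
\item A connected $\Omega$ that satisfies the angle condition has a DH cone that is not full. This cone can be chosen symmetric if $\Omega$ is symmetric.
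\item If $\Omega$ is also unbounded, then it has a full DH cone. This cone can be chosen symmetric if $\Omega$ is symmetric and $\Omega\cap\R$ is unbounded.
\item A split $\Omega$ has a full DH cone. This cone can be chosen symmetric if $\Omega$ is symmetric and meets $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Take $g$ from Lemma~\ref{lem:mult}, and let $\cK_0$ be the cone generated by the vectors $u(z)=(g(z),zg(z))$. By \eqref{eq:mult}, every $(\tau,\ell)\in\cK_0$ satisfies
\begin{equation}\label{eq:strict}
\re(c_\infty\tau)>0,\qquad\re\big(c_w(\ell-w\tau)\big)>0\quad(w\in\Omega^c).
\end{equation}
This gives (K1), (K2) and $\tau\neq0$, while (K3) holds by construction. In the symmetric case, $u(\bar z)=\overline{u(z)}$.

2) Choose $z_m\in\Omega$ tending to infinity such that $u(z_m)/\|u(z_m)\|$ converges. The limit has the form $(0,d)$ with $|d|=1$, and it satisfies \eqref{eq:strict} with weak inequalities. Every element of the cone generated by $\cK_0$ and $(0,d)$ is thus a positive multiple of $(0,d)$ or satisfies \eqref{eq:strict}. So this cone is a full DH cone. In the symmetric case we take the $z_m$ real, and then $d$ is real.

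3) Let $\Omega_+$ and $\Omega_-$ be the components, and put $g=\pm1$ on $\Omega_\pm$. The separating lines give numbers $c_w$ with $\re(c_w(z-w)g(z))>0$ on $\Omega$. Hence the cone generated by the vectors $(g(z),zg(z))$ satisfies (K1) and (K3). It satisfies (K2) with $c=i$, and it contains $(0,z-z')$ for $z\in\Omega_+$ and $z'\in\Omega_-$. If $\Omega$ is symmetric and meets $\R$, then conjugation preserves one component, hence both, and the cone is symmetric.
\end{proof}

We turn to necessity. An arbitrary convex set need not contain representatives that depend continuously on the pair. The main point of the next proof is that the phases of their determinants are nevertheless forced to fit together.

\begin{lemma}\label{lem:nec}
Let $\cC\subset\C^{n,n}\times\C^{n,n}$ be convex. Suppose that $L-wT$ is invertible for all $(T,L)\in\cC$ and $w\in\Omega^c$, and that for each $z\in\Omega$ the set $\cC$ contains a pair $p_z=(M_z,zM_z)$. Then one of the following holds.
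\begin{enumerate}
\item $\Omega$ is connected and satisfies the angle condition.
\item $\Omega$ is split, and $\cC$ contains a pair with singular $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $M_z$ are invertible by the first hypothesis. Since $\cC$ is convex, for each $w\in\Omega^c$ there is a continuous branch of $\arg\det(L-wT)$ on $\cC$. Let $f_w(z)$ be its value at $p_z$. Then
\begin{equation}\label{eq:mod}
f_w(z)\equiv n\arg(z-w)+\arg\det M_z\pmod{2\pi}.
\end{equation}
For $z,z'\in\Omega$, let $\nu_1,\dots,\nu_n$ be the eigenvalues of $M_z^{-1}M_{z'}$. At the pair $(1-t)p_z+tp_{z'}$, $0\le t\le1$, we have
\begin{equation}\label{eq:det}
\det(L-wT)=\det M_z\prod_{j=1}^n\big((1-t)(z-w)+t\nu_j(z'-w)\big).
\end{equation}
For $w\in\Omega^c$, each factor runs along a segment that avoids the origin. Therefore
\begin{equation}\label{eq:incr}
f_w(z')-f_w(z)=\sum_{j=1}^n\Arg\Big(\nu_j\,\frac{z'-w}{z-w}\Big)\in(-n\pi,n\pi).
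\end{equation}

\emph{Step 1. For $w,w'\in\Omega^c$, the function $f_w-f_{w'}$ is locally a branch of $n\arg\frac{z-w}{z-w'}$, up to an additive constant.}

We may assume that $w\neq w'$. By \eqref{eq:incr},
\begin{equation}\label{eq:level}
f_w-f_{w'}\text{ has equal values at any two points where }\arg\frac{z-w}{z-w'}\text{ has equal values.}
\end{equation}
Indeed, at two such points the quotients $(z'-w)/(z-w)$ and $(z'-w')/(z-w')$ differ by a positive factor.

Fix $z_0\in\Omega$. By \eqref{eq:standing}, there is a point $w''\in\Omega^c$ off the circle or line through $z_0,w,w'$. Near $z_0$, let $a(z)$ and $b(z)$ be branches of $\arg\frac{z-w}{z-w'}$ and $\arg\frac{z-w'}{z-w''}$, shifted by constants so that they vanish at $z_0$. They are imaginary parts of holomorphic functions whose derivatives at $z_0$ have the quotient
\[
\frac{(w-w')(z_0-w'')}{(z_0-w)(w'-w'')}.
\]
This number is not real, since the four points do not lie on a circle or line. Hence $(a,b)$ maps a neighborhood of $z_0$ homeomorphically onto a square $(-\eta,\eta)^2$. By \eqref{eq:mod} and \eqref{eq:level}, in this neighborhood
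\begin{align*}
(f_w-f_{w'})(z)&=(f_w-f_{w'})(z_0)+na+2\pi m_1(a),\\
(f_{w'}-f_{w''})(z)&=(f_{w'}-f_{w''})(z_0)+nb+2\pi m_2(b),
\end{align*}
where $m_1$ and $m_2$ are integer-valued functions that vanish at $0$.

Add the two lines and apply \eqref{eq:level} to $w$ and $w''$. This shows that $m_1(a)+m_2(b)$ depends only on $a+b$. Thus $m_1(a)+m_2(b)=m_1(a+b)$ whenever $|a|,|b|,|a+b|<\eta$. Taking $a=0$ gives $m_2=m_1$. Consequently $m_1(a)=q\,m_1(a/q)$ for every positive integer $q$. The integer $m_1(a)$ is divisible by every $q$, so it is zero. This proves Step 1.

\emph{Step 2. The connected case.}

By Step 1, every path $\gamma$ in $\Omega$ from $z$ to $z'$ satisfies
\begin{equation}\label{eq:path}
n(\angle_w\gamma-\angle_{w'}\gamma)=\big(f_w(z')-f_w(z)\big)-\big(f_{w'}(z')-f_{w'}(z)\big).
\end{equation}
For a closed path, $\angle_w\gamma$ is therefore independent of $w\in\Omega^c$. As $\Omega^c$ is unbounded, it is zero.

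Now let $\gamma_j$ run from $z_j$ to $z_{j+1}$, with $z_{k+1}=z_1$, and fix $w'\in\Omega^c$. Sum \eqref{eq:path} over $j$, with $\gamma=\gamma_j$ and $w=w_j$. The terms with $w'$ add up to zero on both sides, and \eqref{eq:incr} gives
\[
n\sum_{j=1}^k\angle_{w_j}\gamma_j=\sum_{j=1}^k\big(f_{w_j}(z_{j+1})-f_{w_j}(z_j)\big)<kn\pi .
\]
So the angle condition holds.

\emph{Step 3. The disconnected case.}

Let $z$ and $z'$ lie in different components. If some $\nu_j$ were not a negative real number, then by \eqref{eq:det}
\begin{equation}\label{eq:arc}
t\mapsto\frac{(1-t)z+t\nu_jz'}{1-t+t\nu_j},\qquad 0\le t\le 1,
\end{equation}
would be a path in $\C$ from $z$ to $z'$ that avoids $\Omega^c$. Hence all $\nu_j$ are negative. In particular, the segment from $p_z$ to $p_{z'}$ contains a pair with singular $T$.

Fix $w\in\Omega^c$ and put $s(\zeta)=e^{if_w(\zeta)/n}|\zeta-w|/(\zeta-w)$. By \eqref{eq:incr}, $s(z')=-s(z)$ whenever $z$ and $z'$ lie in different components. So there are exactly two components $\Omega_\pm$, and $s=\pm s_0$ on $\Omega_\pm$ for a constant $s_0$.

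Again by \eqref{eq:incr}, the values of $f_w/n$ lie in a closed interval of length $\pi$. If $\psi$ is its midpoint, then $\pm\re(e^{-i\psi}s_0(\zeta-w))\ge0$ on $\Omega_\pm$. These inequalities are strict because $\Omega_\pm$ are open. Thus $\Omega$ is split.
\end{proof}

Pairs with singular $E$ impose one more restriction.

\begin{lemma}\label{lem:unb}
If $\SO(\C)$ has a convex model, then $\Omega$ is unbounded. If $\Omega$ meets $\R$ and $\SO(\R)$ has a convex model, then $\Omega\cap\R$ is unbounded.
\end{lemma}

\begin{proof}
Take $z\in\Omega\cap\F$. The model contains invertible right multiples $(T_0,L_0)$ and $(T_1,L_1)$ of the admissible pairs $(\diag(I_{n-1},0),\diag(zI_{n-1},1))$ and $(I_n,zI_n)$. Let $(T_t,L_t)$ be the segment between them. The polynomial $t\mapsto\det T_t$ is nonzero at $t=1$, and hence for all small $t>0$. So $\det(\lambda T_t-L_t)$ has degree $n$ in $\lambda$ for such $t$, and it tends to a polynomial of degree $n-1$ as $t\to0$. Exactly one of its roots tends to infinity, while the others stay bounded. This root lies in $\Omega$, and it is real for small $t$ if $\F=\R$.
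\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Omega$ satisfy \eqref{eq:standing}, and let $n\ge1$. The following statements are equivalent.
\begin{enumerate}
\item $\SO(\C)$ has a convex model.
\item Either $\Omega$ is connected, unbounded and satisfies the angle condition, or $\Omega$ is split.
\item There is a full DH cone $\cK$ for $\Omega$, and the $\Omega$-admissible complex pairs of every size are exactly the $\cK$-DH pairs.
\end{enumerate}
Moreover, $\SO^0(\C)$ has a convex model if and only if $\Omega$ is connected and satisfies the angle condition.
\end{theorem}

\begin{proof}
$1)\Rightarrow2)$ A convex model consists of admissible pairs, and it contains a right multiple of $(I_n,zI_n)$ for each $z\in\Omega$. So Lemmas~\ref{lem:nec} and~\ref{lem:unb} apply.

$2)\Rightarrow3)$ follows from Lemma~\ref{lem:cones} and Theorem~\ref{thm:dh}.

$3)\Rightarrow1)$ holds with the model $\cC_\C(\cK)$.

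For a convex model of $\SO^0(\C)$, the second alternative of Lemma~\ref{lem:nec} is excluded, so the first one holds. The converse follows from the first part of Lemma~\ref{lem:cones} and Theorem~\ref{thm:dh}.
\end{proof}

We call a set of real pairs \emph{orthogonally invariant} if it is preserved by $(T,L)\mapsto(UTU^T,ULU^T)$ for all orthogonal $U$.

\begin{theorem}\label{thm:real}
Let $\Omega$ satisfy \eqref{eq:standing}, be symmetric and meet $\R$, and let $n\ge2$. The following statements are equivalent.
\begin{enumerate}
\item $\SO(\R)$ has an orthogonally invariant convex model.
\item Either $\Omega$ is connected and satisfies the angle condition with $\Omega\cap\R$ unbounded, or $\Omega$ is split.
\item There is a full symmetric DH cone $\cK$ for $\Omega$, and the $\Omega$-admissible real pairs of every size are exactly the real $\cK$-DH pairs.
\end{enumerate}
Moreover, $\SO^0(\R)$ has an orthogonally invariant convex model if and only if $\Omega$ is connected and satisfies the angle condition.
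\end{theorem}

\begin{proof}
The implications $2)\Rightarrow3)\Rightarrow1)$ and the sufficiency in the last statement follow from Lemma~\ref{lem:cones} and Theorem~\ref{thm:dh}.

For necessity, let $\cC$ be an orthogonally invariant convex model of $\SO(\R)$ or of $\SO^0(\R)$. Write
\[
\rho(z)=\begin{bmatrix}\re z&-\im z\\ \im z&\re z\end{bmatrix},
\]
and let $\cC_1$ be the set of all $(\tau,\ell)\in\C^2$ such that
\[
\big(\diag(\rho(\tau),T'),\ \diag(\rho(\ell),L')\big)\in\cC\quad\text{for some }T',L'\in\R^{n-2,n-2}.
\]
This set is convex. Since $\det(\rho(\ell)-w\rho(\tau))=(\ell-w\tau)(\bar\ell-w\bar\tau)$, we have $\ell-w\tau\neq0$ on $\cC_1$ for all $w\in\Omega^c$.

Fix $x_0\in\Omega\cap\R$. For $z\in\Omega$, put $Z=\diag(\rho(z),x_0I_{n-2})$. The pair $(I_n,Z)$ is admissible, so $\cC$ contains a pair $(M,ZM)$. The orthogonal matrix $U=\diag(\rho(i),I_{n-2})$ commutes with $Z$. Hence $\cC$ also contains $(\widehat M,Z\widehat M)$, where $\widehat M=\frac14\sum_{j=0}^3U^jMU^{-j}$. As $\widehat M$ commutes with $U$, it has the form $\diag(\rho(\tau),M')$, and so $(\tau,z\tau)\in\cC_1$.

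Thus Lemma~\ref{lem:nec} applies to $\cC_1$ with $n=1$. Together with Lemma~\ref{lem:unb}, it gives $1)\Rightarrow2)$. For a model of $\SO^0(\R)$ we have $\tau\ne0$ on $\cC_1$, which excludes the split case.
\end{proof}

\begin{remark}\label{rem:psd}
The models in \cite{GMS,CGS,AGS} have $T\succeq0$, and this restriction is what confines them to convex regions. If $T=T^H\succeq0$ throughout the set $\cC$ of Lemma~\ref{lem:nec}, then all $\nu_j$ are positive. So \eqref{eq:arc} is the segment from $z$ to $z'$, and $\Omega$ is convex. Conversely, a convex $\Omega$ satisfies \eqref{eq:mult} with $g=1$, and the resulting models have $T\succeq0$. For split regions, such as $\{z:|\re z|>1\}$, our $T$ is Hermitian but may be indefinite, as in the inertia theorem \cite{OS}.
\end{remark}

\begin{remark}
The necessity proof in Theorem~\ref{thm:main} remains valid if the model is allowed a second invertible factor on the left, because $X(I_n,zI_n)Y$ is again of the form $(M,zM)$.

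Some assumption like \eqref{eq:standing} is needed. For $n=1$, the pairs of nonzero numbers with $\Arg\tau\in(-\frac\pi2,\frac\pi2]$ and $\Arg\ell\in[-\frac\pi2,\frac\pi2)$ form a convex model of $\SO^0(\C)$ for $\Omega=\C\setminus\{0\}$, although this set violates the angle condition.
\end{remark}

\section{Reformulation of the nearest admissible matrix pair problem}\label{sec:reform}

Theorem~\ref{thm:dh} extends the reformulation \cite[Theorem 5]{GMS} to all the regions found in Section~\ref{sec:regions}. We write $\operatorname{cl}\cK$ for the closure of $\cK$.

\begin{theorem}\label{thm:reform}
Let $\cK$ be a full DH cone for $\Omega$, assumed symmetric if $\F=\R$. For every pair $(E,A)$ over $\F$,
\begin{multline*}
\inf_{(M,X)\in\SO(\F)}\big\{\|E-M\|_F^2+\|A-X\|_F^2\big\}\\
=\inf_{(T,L)\in\cC_\F(\operatorname{cl}\cK),\ Q\in\F^{n,n}}\big\{\|E-TQ\|_F^2+\|A-LQ\|_F^2\big\}.
\end{multline*}
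If $\cK$ is not full, then the identity holds with $\SO^0(\F)$ in place of $\SO(\F)$.
\end{theorem}

\begin{proof}
The inequality $\ge$ follows from Theorem~\ref{thm:dh}. For the other one, take $(\tau_0,\ell_0)$ in the relative interior of $\cK$. If $\F=\R$, we make this vector real by averaging it with its conjugate. The sum of a point of $\operatorname{cl}\cK$ and a relative interior point of $\cK$ lies in $\cK$. Hence, for $(T,L)\in\cC_\F(\operatorname{cl}\cK)$ and $\varepsilon>0$,
\[
(T+\varepsilon\tau_0I_n,\ L+\varepsilon\ell_0I_n)\in\cC_\F(\cK).
\]
Also, $Q+\varepsilon I_n$ is invertible for small $\varepsilon>0$. So $(TQ,LQ)$ is a limit of $\cK$-DH pairs, and the claim follows from Theorem~\ref{thm:dh} by continuity.
\end{proof}

The feasible set on the right is closed and convex, and no constraint couples $Q$ with $(T,L)$. The objective is convex in each of these two blocks. As in \cite{GMS}, it is not jointly convex, and we do not claim that the infimum is attained.

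\section{Examples}\label{sec:ex}

\subsection{Case 1: LMI regions}

Let $\Omega=\{z\in\C:B+zC+\bar zC^T\prec0\}$ be nonempty and different from $\C$, with real matrices $B=B^T$ and $C$. Then $\Omega\cap\R$ is a nonempty interval. Up to the change of sign $(A,\Omega)\mapsto(-A,-\Omega)$, the following result covers all LMI regions, with no assumption on $E$.

\begin{corollary}
If $\Omega\cap\R$ is bounded, then $\SO(\R)$ has no convex model, for any $n$. If $\Omega\cap\R$ is unbounded below, then a real pair is $\Omega$-admissible if and only if it equals $(TQ,(J-R)Q)$ with real matrices such that $Q$ is invertible, $J^T=-J$, $R^T=R$, $T=T^T\succeq0$, and
\begin{equation}\label{eq:lmi}
R+\sigma T\succ0,\qquad (B+\eta I)\otimes T+(C-C^T)\otimes J-(C+C^T)\otimes R\preceq0
\end{equation}
for some $\sigma\in\R$ and $\eta>0$. If $\Omega$ lies in the left half plane, then one can take $\sigma=0$.
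\end{corollary}

\begin{proof}
The first statement is Lemma~\ref{lem:unb}. If \eqref{eq:lmi} holds, then $(T,J-R)\in\cC_\R(\cK)$ for the cone
\[
\cK=\{(\tau,\ell):\tau\in[0,\infty),\ \re\ell<\sigma\tau,\ \tau(B+\eta I)+\ell C+\bar\ell C^T\preceq0\}.
\]
This cone satisfies (K1) and (K2), so Lemma~\ref{lem:loc} gives admissibility.

Conversely, apply Lemma~\ref{lem:int} with $g=1$ and $d=-1$, and put $T=EV$ and $L=AV$. Then $T\succeq0$, and
\begin{align*}
\sigma T-\He(L)&=\int(\sigma-\re\zeta)\,d\mu+P,\\
(B+\eta I)\otimes T+C\otimes L+C^T\otimes L^H&=\int(B+\eta I+\zeta C+\bar\zeta C^T)\otimes d\mu-(C+C^T)\otimes P .
\end{align*}
The first expression is positive definite if $\sigma>\re\zeta$ on the support of $\mu$. Since $\Omega\cap\R$ is unbounded below, $C+C^T\succeq0$. So the second expression is negative semidefinite for small $\eta>0$. All these conditions persist when $V$ is replaced by its real part, which is invertible by the regularity proved above. We take its inverse as $Q$, and write $L=J-R$.
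\end{proof}

Thus parabolic regions and horizontal strips have a DH characterization that includes singular $E$. For discs, ellipses and vertical strips, no convex set can represent all admissible real pairs.

\subsection{Case 2: Sectors wider than a half plane}

Let $0<\alpha<1$ and $\Omega=\{z\ne0:|\Arg z|>\alpha\pi/2\}$, the stability region for derivatives of order $\alpha$. The cone
\[
\cK=\{(\tau,\ell):\re(e^{\pm i\alpha\pi/2}\tau)\ge0,\ \re\ell<0\}
\]
is symmetric and contains $(0,-1)$. Its elements with $\tau\neq0$ have $|\Arg\tau|\le(1-\alpha)\pi/2$, which gives (K1) and (K2). Property (K3) holds with $g(z)=(-z)^{-(1-\alpha)/(2-\alpha)}$. Hence the admissible real pairs are the pairs $(TQ,(J-R)Q)$ with $Q$ invertible, $J^T=-J$, $R\succ0$ and $\He(e^{i\alpha\pi/2}T)\succeq0$. This is a DH form of the known criteria for fractional systems \cite{FMS,ZC}.

\subsection{Case 3: Modes that are fast or well damped}

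For $0<\vartheta<\pi/2$, consider
\[
\Omega_\vartheta=\{z:\re z<-1\}\cup\{z\neq0:|\Arg(-z)|<\vartheta\}.
\]
An eigenvalue lies in $\Omega_\vartheta$ if its decay rate exceeds $1$ or its damping ratio exceeds $\cos\vartheta$. The region has a convex corner at $0$, and reentrant corners at $v=-1+i\tan\vartheta$ and $\bar v$. Put $\beta=\pi/2-\vartheta$. The angle condition gives a sharp threshold.

\begin{proposition}
If $\vartheta\ge\pi/6$, then a real pair is $\Omega_\vartheta$-admissible if and only if it equals $(TQ,LQ)$ with real matrices such that $Q$ is invertible and
\begin{equation}\label{eq:three}
\He(e^{i\vartheta}T)\succeq0,\qquad\He(e^{-i\beta}L)\prec0,\qquad\He\big(e^{-i\beta}(L-vT)\big)\prec0 .
\end{equation}
If $\vartheta<\pi/6$, then $\Omega_\vartheta$ violates the angle condition. In this case there is no complex convex model for any $n$, and no orthogonally invariant real one for any $n\ge2$.
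\end{proposition}

\begin{proof}
The region is $\{z:\re z<-\min(|\im z|\cot\vartheta,1)\}$. So for a boundary point $w$, the number $w-z$ is never negative when $z$ lies in the closure of $\Omega_\vartheta$. Hence $\Arg(w-z)$ is continuous on this closure, except at $z=w$.

Let $\vartheta<\pi/6$. For small $\eta>0$, take $z_1=0$, $z_2=v+i\eta$, $w_1=\eta\bar v$ and $w_2=v$. Then
\[
\big(\Arg(w_1-z_2)-\Arg(w_1-z_1)\big)+\big(\Arg(w_2-z_1)-\Arg(w_2-z_2)\big)
\]
tends to $(\pi-2\vartheta)+(3\pi/2-\vartheta)>2\pi$ as $\eta\to0$. Fix a small $\eta$ and move $z_1$ and $z_2$ slightly into $\Omega_\vartheta$. This violates \eqref{eq:angle} with $k=2$, and Theorems~\ref{thm:main} and~\ref{thm:real} apply.

Now let $\vartheta\ge\pi/6$, that is, $3\beta\le\pi$. Let $h$ be the bounded harmonic function on $\Omega_\vartheta$ with boundary values $\beta$ on the upper vertical edge, $-\beta$ on the lower one, and $0$ on the two segments. Then $|h|\le\beta$ and $h(\bar z)=-h(z)$. We claim that, for every boundary point $w$ with $\im w\ge0$,
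\begin{equation}\label{eq:chi}
|\Arg(w-z)+h(z)-\beta|<\pi/2\qquad(z\in\Omega_\vartheta).
\end{equation}

From bottom to top, the four edges have the directions $ie^{i\omega}$ with $\omega=0,-\beta,\beta,0$. Let $z\neq w$ be a boundary point that is not a corner. The chord between $z$ and $w$, oriented upwards, has a direction $ie^{i\omega}$, where $\omega$ lies between the extreme values for the edges that it spans.

If $z$ is above $w$, then $\Arg(w-z)=\omega-\pi/2$. Either $z$ is on the upper segment, with $\omega=\beta$ and $h(z)=0$, or it is on the upper vertical edge, with $0\le\omega\le\beta$ and $h(z)=\beta$. In both cases $0\le\omega+h(z)-\beta\le\pi$.

If $z$ is below $w$, then $\Arg(w-z)=\omega+\pi/2$, and $\omega+h(z)-\beta\ge-3\beta\ge-\pi$. Also $\omega+h(z)-\beta\le0$, because $h(z)>0$ occurs only if both points are on the upper vertical edge, where $\omega=0$.

So the boundary values of the bounded harmonic function in \eqref{eq:chi} lie in $[-\pi/2,\pi/2]$, apart from finitely many points. The maximum principle for bounded harmonic functions allows finitely many exceptional boundary points \cite{Ran}, so the same bounds hold inside. The function is not constant, since it tends to $-\pi/2$ and to $\pi/2-2\beta$ along the two vertical edges. This proves \eqref{eq:chi}.

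Let $\cK$ be the symmetric cone defined by $\re(e^{\pm i\vartheta}\tau)\ge0$ and
\begin{equation}\label{eq:K3}
\re\big(e^{-i\beta}(w\tau-\ell)\big)>0,\qquad\re\big(e^{i\beta}(\bar w\tau-\ell)\big)>0\qquad(w\in\{0,v\}).
\end{equation}
It contains $(0,-1)$ and not $(0,0)$. The conditions on $\tau$ mean that $\tau=0$ or $|\Arg\tau|\le\beta$, which gives (K2). By \eqref{eq:chi} and its mirror image, (K3) holds for a holomorphic $g$ with argument $h$.

Since $ie^{-i\beta}=e^{i\vartheta}$, the inequalities \eqref{eq:K3} extend from $w\in\{0,v\}$ to all boundary points with $\im w\ge0$. Hence $\ell/\tau$ is never a boundary point of $\Omega_\vartheta$. The part of $\cK$ with $\tau\neq0$ is convex, so its image under $(\tau,\ell)\mapsto\ell/\tau$ is connected. This image meets $\Omega_\vartheta$, and so lies in it. Thus (K1) holds.

For real matrices, $(T,L)\in\cC_\R(\cK)$ is equivalent to \eqref{eq:three}, and Theorem~\ref{thm:dh} completes the proof.
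\end{proof}

\section*{Conclusion}

We have determined how far the DH characterization of stable matrix pairs extends to other regions. Under the assumption \eqref{eq:standing}, the admissible complex pairs have a convex model exactly when the region is split, or is connected, unbounded and satisfies the angle condition. In these cases, one cone in $\C^2$ provides a model in every dimension, and with it a reformulation of the nearness problem.

Three questions remain. We do not know whether orthogonal invariance can be dropped from the necessity part of Theorem~\ref{thm:real}. We have not classified the sets excluded by \eqref{eq:standing}. We have also not studied numerical methods for the problem in Theorem~\ref{thm:reform}.

\begin{thebibliography}{99}

\bibitem{AGS} V.~Aggarwal, N.~Gillis, and P.~Sharma, \emph{Computing the nearest $\Omega$-admissible descriptor dissipative Hamiltonian system}, arXiv:2511.03265, 2025.

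\bibitem{And} B.~D.~O. Anderson, S.~Dasgupta, P.~Khargonekar, F.~J. Kraus, and M.~Mansour, \emph{Robust strict positive realness: characterization and construction}, IEEE Trans. Circuits Systems, 37 (1990), pp.~869--876.

\bibitem{BJ} C.~S. Ballantine and C.~R. Johnson, \emph{Accretive matrix products}, Linear Multilinear Algebra, 3 (1975), pp.~169--185.

\bibitem{CG} M.~Chilali and P.~Gahinet, \emph{$H_\infty$ design with pole placement constraints: an LMI approach}, IEEE Trans. Automat. Control, 41 (1996), pp.~358--367.

\bibitem{CGS} N.~Choudhary, N.~Gillis, and P.~Sharma, \emph{Characterizing matrices with eigenvalues in an LMI region: a dissipative-Hamiltonian approach}, arXiv:2210.07326, 2022.

\bibitem{FMS} C.~Farges, M.~Moze, and J.~Sabatier, \emph{Pseudo-state feedback stabilization of commensurate fractional order systems}, Automatica, 46 (2010), pp.~1730--1734.

\bibitem{Gan} F.~R. Gantmacher, \emph{The Theory of Matrices}, Chelsea, New York, 1959.

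\bibitem{GMS} N.~Gillis, V.~Mehrmann, and P.~Sharma, \emph{Computing nearest stable matrix pairs}, arXiv:1704.03184, 2017.

\bibitem{Hil} S.~Hildebrandt, \emph{\"Uber den numerischen Wertebereich eines Operators}, Math. Ann., 163 (1966), pp.~230--247.

\bibitem{Mas} I.~Masubuchi, Y.~Kamitane, A.~Ohara, and N.~Suda, \emph{$H_\infty$ control for descriptor systems: a matrix inequalities approach}, Automatica, 33 (1997), pp.~669--673.

\bibitem{NN} V.~Noferini and L.~Nyman, \emph{Finding the nearest $\Omega$-stable pencil with Riemannian optimization}, preprint, 2025.

\bibitem{OS} A.~Ostrowski and H.~Schneider, \emph{Some theorems on the inertia of general matrices}, J. Math. Anal. Appl., 4 (1962), pp.~72--84.

\bibitem{Ran} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Roc} R.~T. Rockafellar, \emph{Characterization of the subdifferentials of convex functions}, Pacific J. Math., 17 (1966), pp.~497--510.

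\bibitem{Wil} J.~P. Williams, \emph{Spectra of products and numerical ranges}, J. Math. Anal. Appl., 17 (1967), pp.~214--220.

\bibitem{ZC} X.~Zhang and Y.~Q. Chen, \emph{Admissibility and robust stabilization of continuous linear singular fractional order systems with the fractional order $\alpha$: the $0<\alpha<1$ case}, ISA Trans., 82 (2018), pp.~42--50.

\end{thebibliography}

\end{document}
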